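# Paying for Blocking Only Once in Priority-driven ROS 2 Multi-threaded Executors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobhani, Choi and Kim bound the response time of a chain on a priority-driven ROS 2 executor with $m$ threads by three terms: its own execution time, an $m$-th of the higher-priority work, and one callback of lower-priority blocking. We ask whether any executor can guarantee a bound of this form. We consider reentrant callbacks of length at most $Q$, $m\ge2$ threads, and no scheduling overhead. Under the known preemption rules, the third term can grow with the length of the chain or with $m$. We give a rule under which, on dedicated cores, it is at most $c_mQ$, where
$$c_m=\Big(\frac m{m-1}\Big)^{m-1}-1+\frac1m<e-1.$$
We prove that $c_m$ is the best possible constant for every $m$, among deterministic work-conserving priority-driven executors that cannot foresee releases or execution times. If such an executor may also idle and ignore priorities, it still needs a constant that is at least $3/2$ and tends to $3-2\ln2\approx1.614$. Our rule extends to threads in resource reservations, where a chain also pays for supply gaps only a constant number of times.

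## I. Introduction

A ROS 2 application consists of callbacks linked into processing chains, and an executor decides which callback each worker thread runs next. Callbacks are not preempted, so a chain can lose its thread only between two of them. By the time it wants a thread back, lower-priority chains may be in the middle of long callbacks.

Sobhani, Choi and Kim [1] proposed a priority-driven multi-threaded executor and analyzed it. Consider a chain instance with execution time $E$ and response time $R$. Let $I$ be the higher-priority work executed while it is pending, and let $Q$ bound the length of a callback. On $m$ dedicated cores, their analysis rests on the accounting
$$R\le E+\frac Im+cQ\tag{1}$$
with $c=1$. The appeal of (1) is its last term, which does not depend on the number of callbacks in the chain, the number of interfering instances, or the number of threads.

This paper treats (1) as a specification: *which executors satisfy it, and what is the smallest possible $c$?* Callbacks are reentrant throughout, and overheads are ignored. Our contributions are as follows.

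- We show that the known preemption rules do not give (1) with an absolute constant (Sec. IV). In particular, Theorem 2 of [1] is unsafe on dedicated cores, and Theorem 1 of [1] is unsafe under reservations.
- We introduce the *grace rule*, which gives (1) with $c=c_m<e-1$ on dedicated cores (Sec. V). We extend the bound to reservations and derive a response-time test.
- We prove that, on dedicated cores, no deterministic online work-conserving priority-driven executor achieves a constant below $c_m$ for all $Q$ (Sec. VI). For arbitrary deterministic online executors, we prove a lower bound that equals $c_m$ for $m=2$ and is within 7% of it as $m\to\infty$.

The idea is that (1) charges an instance even for higher-priority work that runs *in parallel* with it. An instance that keeps its thread a little longer therefore builds up a margin. The grace rule makes it yield once this margin covers the blocking it can suffer afterwards.

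## II. Related Work

Casini et al. [2] began the response-time analysis of ROS 2 chains, and Choi et al. [3] introduced chain priorities. Both consider single-threaded executors. Multi-threaded executors were analyzed in [4] and [1], and with dynamic priorities in [5]. Teper et al. [6] showed that mutually-exclusive callback groups can cause starvation, a case that [1] and [4] miss. Our counterexamples use no such groups. See [7] for a recent survey.

The closest work concerns global scheduling with fixed preemption points, of which chains of reentrant callbacks are an instance. Three rules have been studied [8]–[11].

- *Eager* preemption takes the first available preemption point. It is well known that a job can then be blocked repeatedly [9]–[11].
- *Lazy* preemption waits for the lowest-priority running job. Its analysis has a blocking term of order $mQ$ in the response time [9], [11].
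- *Link-based* scheduling [8] blocks a job directly only at its release. The delay is passed on to other jobs, however, and the analysis inflates every interfering job by a blocking term [10].

We know of no earlier rule proved to satisfy (1) with an absolute constant, and of no lower bound on $c$ above 1 that covers all rules.

Two of our ingredients have precedents. Bounds of the form $E+I/m$ go back to Graham [12]. Deferring a preemption for a set time after a higher-priority arrival is familiar on uniprocessors [13]. Our deferral time instead depends on the job's rank among the running jobs.

## III. Background and System Model

We use the discrete-time model of [1]. Slot $t$ is the interval $[t,t+1)$.

### A. Chains and Threads

**Chains.** A chain is a sequence of callbacks and releases instances sporadically. Each callback becomes ready when its predecessor finishes. It runs for at least one unit and at most its worst-case execution time (WCET), which is at most $Q$. It stays on the thread that started it, and that thread runs nothing else until it finishes. An instance may end early, as when a callback publishes no message.

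Instances are totally ordered, first by chain priority and then by earlier release. We write $J\prec J'$ if $J$ has the lower priority. Instance $J$ is *pending* from its release time $r_J$ until its finishing time $f_J$.

**Threads.** There are $m\ge2$ threads. A thread can execute only in slots in which it is *supplied*. In every interval of length $\Delta$, thread $k$ is supplied in at least $\alpha_k\Delta-\sigma$ slots, where $0<\alpha_k\le1$ and $\sigma\ge0$. The reservations $(C_k^r,T_k^r)$ of [1] satisfy this with $\alpha_k=C_k^r/T_k^r$ and $\sigma=\max_k2\alpha_k(T_k^r-C_k^r)$. *Dedicated cores* have $\alpha_k=1$ and $\sigma=0$. Put
$$A=\sum_k\alpha_k,\qquad\alpha_{\min}=\min_k\alpha_k,\qquad\kappa=A/\alpha_{\min}.$$
Then $\kappa\ge m$, with equality when the bandwidths $\alpha_k$ are equal.

### B. Executors

An executor is *online* if its decisions depend only on the chain parameters and the past. It learns the actual length of a callback, and whether the instance ends there, only when the callback finishes.

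**Def. 1 (Priority-driven executor).** Each thread *holds* at most one instance, and an instance leaves its thread when it finishes. Every slot has three steps.

1. Each supplied thread whose instance is between two callbacks either keeps or *yields* that instance, as decided by a *yield rule*.
2. The supplied threads that hold nothing take the highest-priority pending instances that are not held, as many as possible. Which thread takes which instance is arbitrary.
3. Each supplied thread that holds an instance executes one unit of it.

A pending instance is *held in a slot* if it is held after step 2, and it *waits* in that slot otherwise. A *spell* of $J$ lasts from the slot in which a thread takes $J$ until $J$ is yielded or finishes.

The eager rule always yields. This is the executor of [1] whenever instances of the same chain do not overlap. The lazy rule yields an instance when it is the lowest-priority one held and a higher-priority instance would otherwise wait.

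### C. Lag

**Def. 2 (Lag).** Let $X_J(t)$ be the work done on $J$ in $[r_J,t)$. Let $I_J(t)$ be the work done in that interval on instances of higher priority. For $r_J\le t\le f_J$, the *lag* of $J$ is
$$\Lambda_J(t)=A(t-r_J)-\kappa X_J(t)-I_J(t).$$
An executor has *lag bound* $B$ if $\Lambda_J(t)\le B$ in every run of every chain set whose callback WCETs are at most $Q$.

On dedicated cores, (1) says that $\Lambda_J(f_J)\le mcQ$. Moreover, over any interval in which $J$ is pending, its lag on dedicated cores changes by
$$(\text{idle thread-slots})+(\text{work on instances below }J)-(m-1)(\text{work on }J).\tag{2}$$
In particular, the lag is then an integer, and it does not decrease while $J$ is not running.

## IV. Challenges in Charging Blocking Once

The following examples show how the known rules fail. The first three use dedicated cores. A *unit instance* ends after one unit of execution. A *flood* is a batch of unit instances with priorities above all instances already pending.

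**Example 1 (Eager).** Chain $\Gamma_C$ has $L$ unit callbacks. There are $m-1$ lower-priority chains, each with $L$ callbacks of length $Q\ge2$. All are released at time 0. A higher-priority chain has one callback of length $Q-1$, has period and deadline $Q$, and is first released at time 1.

In slot 0, $\Gamma_C$ executes one callback while the lower-priority chains start theirs. The higher-priority chain then takes the thread of $\Gamma_C$ until time $Q$, and the pattern repeats. So $\Gamma_C$ has response time $(L-1)Q+1$ and final lag $(L-1)(m-1)(Q-1)$.

For $m=2$ and $L=Q=100$, the response time is 9901. Theorem 2 of [1] gives 297, because its demand at $\Delta=297$ is $198+296+99<2\cdot297$.

**Example 2 (Lazy).** Let $Q>m$. Instances $Y_1\prec\dots\prec Y_m$ have many callbacks of length $Q$, and $Y_i$ starts at time $-i$. A large flood arrives at time 0.

The later callback boundaries of $Y_i$ are the times $jQ-i$ with $j\ge1$. Thus $Y_1$ is yielded at time $Q-1$. Each later $Y_i$ passes a boundary one slot before $Y_{i-1}$ is yielded, and is itself yielded at time $i(Q-1)$. By (2), a flood member that waits throughout has lag $(Q-1)m(m+1)/2$.

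**Example 3 (Link-based).** Under this rule, an arrival that enters the top $m$ waits for the thread linked to the instance it displaces. Let $m=2$ and $Q\ge4$. Instance $J$ has unit callbacks, and $Y\prec J$ has callbacks of length $Q$. Both start a callback at time 0.

A higher-priority unit instance arrives at time 1 and waits for the thread of $Y$. Another higher-priority instance, of length $Q-2$, arrives at time 2 and takes the thread of $J$. The initial situation returns at time $Q+1$. Each repetition adds $Q-3$ to the lag of $J$.

**Example 4 (Reservations).** Two threads have reservation $(P+2,2P)$, where $P\ge4$. In each period, thread 2 lacks slots $1,\dots,P-2$, and thread 1 lacks slots $P+1,\dots,2P-2$.

First, let a chain of $L\ge2$ callbacks of length 2 run alone. Under the eager rule or the default ROS 2 executor, threads 2 and 1 may take its callbacks alternately, each just before its gap. The response time is then $LP$. Theorems 1 and 2 of [1] give less than $4(L+P)$, since each bandwidth exceeds $1/2$ and they charge the delay $2(P-2)$ only twice.

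The lazy rule also fails here. Let $J$ have callbacks of length 3, and let thread 1 execute one of them in slots $P$, $2P-1$ and $2P$. At time $2P$, thread 2 takes a higher-priority instance of length 2. At time $2P+1$, another one of total length $P-1$ displaces $J$. Thread 1 takes $J$ back at time $3P$. Each repetition adds $2(P+2)-6-(P+1)=P-3$ to the lag of $J$.

So an instance that yields too readily pays again each time, while one that yields too reluctantly blocks others for too long.

## V. Proposed Executor and Analysis

We first define the grace rule (Sec. V-A). We then bound the lag (Sec. V-B) and derive a response-time test (Sec. V-C).

### A. The Grace Rule

Let $\rho=m/(m-1)$. For $0\le\ell\le m$, define
$$b_\ell=(Q+4\sigma)\sum_{i=0}^{\ell-1}\rho^i,\qquad g_\ell=\frac{b_\ell}{m-1}+3\sigma.$$
Since $b_\ell/(m-1)=(Q+4\sigma)(\rho^\ell-1)$, for $\ell<m$ we have
$$b_{\ell+1}-b_\ell=g_\ell+Q+\sigma.\tag{3}$$
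Also $b_m=mc_m(Q+4\sigma)$, where
$$c_m=\frac1m\sum_{i=0}^{m-1}\rho^i=\rho^{m-1}-1+\frac1m.$$

Clearly $c_m\to e-1$. To see that $c_m<e-1$, note that convexity of $1/x$ gives $\ln\rho\le\frac12\big(\frac1{m-1}+\frac1m\big)$. Hence $\rho^{m-1}\le e^{1-1/(2m)}\le e-\frac e{2m+1}<e-\frac1m$.

Instance $J$ is *challenged* in slot $s$ if it is held while a higher-priority instance waits. Let $\ell_J(s)$ be the number of instances below $J$ that are held in slot $s$.

**Def. 3 (Grace rule).** In step 1 of slot $t$, thread $k$ yields $J$ if and only if the current spell of $J$ contains a slot $s<t$ such that $J$ is challenged throughout $[s,t)$ and
$$\alpha_k(t-s)>g_{\ell_J(s)}.$$

The rule needs one timer $z_k$ per thread. The timer is reset to $\infty$ when the thread takes an instance and whenever that instance is not challenged. In a challenged slot $s$, it becomes $\min\{z_k,\ s+g_{\ell_J(s)}/\alpha_k\}$. The thread yields in step 1 of slot $t$ if $t>z_k$. No periods, deadlines or chain lengths are needed.

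### B. Bounding the Lag

We first bound how long lower-priority instances can keep their threads.

**Lemma 1.** Under the grace rule, suppose that in every slot of a nonempty interval $[s,u)$, either $J$ or an instance above $J$ waits. Let $\ell=\ell_J(s)$. Then there are integers $h_k\in[0,u-s]$ such that:

1. $\sum_k\alpha_kh_k\le b_\ell$;
2. $h_k=0$ unless thread $k$ holds an instance below $J$ in slot $s$;
3. thread $k$ executes $J$ or an instance above $J$ in all its supplied slots in $[s+h_k,u)$.

*Proof.* In every slot of $[s,u)$, step 2 leaves no supplied thread empty and hands out no instance below $J$. Let $Z_1\prec\dots\prec Z_\ell$ be the instances below $J$ that are held in slot $s$. If thread $k$ holds $Z_i$, let $h_k$ be the number of slots of $[s,u)$ in that spell. Put $h_k=0$ for the other threads. This gives items 2 and 3.

Fix $Z_i$ and its thread $k$. The instance is challenged throughout $[s,s+h_k)$, and $\ell_{Z_i}(s)=i-1$. Let $t_0$ be the least integer with $\alpha_k(t_0-s)>g_{i-1}$. Then $t_0>s$ and $\alpha_k(t_0-s)\le g_{i-1}+1$.

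Suppose that $s+h_k>t_0$. Thread $k$ starts no callback of $Z_i$ in $[t_0,s+h_k)$, because it would yield instead. All its supplied slots there serve one callback begun before $t_0$, so there are at most $Q-1$ of them. Hence $\alpha_k(s+h_k-t_0)\le Q-1+\sigma$. This inequality is trivial if $s+h_k\le t_0$.

By (3), $\alpha_kh_k\le g_{i-1}+Q+\sigma=b_i-b_{i-1}$. Summing over $i$ gives item 1. ∎

The next lemma shows that a spell pays for the wait that follows it.

**Lemma 2.** Under the grace rule, suppose that a spell of $J$ begins in slot $a$ and ends with a yield in step 1 of slot $v$. If $u\ge v$ and $J$ waits throughout $[v,u)$, then $\Lambda_J(u)\le\Lambda_J(a)$.

*Proof.* Let $k$ be the thread of the spell. Let $s\in[a,v)$ be the slot given by Def. 3, and put $\ell=\ell_J(s)$. An instance above $J$ waits in each slot of $[s,v)$, and $J$ waits in each slot of $[v,u)$. So Lemma 1 applies to $[s,u)$, with $h_k=0$.

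Let $X$ and $I$ be the work done in $[a,u)$ on $J$ and on instances above $J$, respectively. Every supplied slot of thread $k$ in $[a,u)$ counts towards $X+I$. So does every supplied slot of a thread $j\ne k$ in $[s+h_j,u)$. Therefore
$$\begin{aligned}X+I&\ge\alpha_k(u-a)+\sum_{j\ne k}\alpha_j(u-s-h_j)-m\sigma\\&\ge A(u-a)-(A-\alpha_k)(s-a)-b_\ell-m\sigma.\end{aligned}\tag{4}$$

Next, $X\ge\alpha_k(v-a)-\sigma\ge\alpha_k(s-a)+g_\ell-\sigma$. We have $\kappa\alpha_k\ge A$, $\kappa\ge m$ and $g_\ell\ge\sigma$. It follows that
$$\begin{aligned}(\kappa-1)X&\ge(A-\alpha_k)(s-a)+(m-1)(g_\ell-\sigma)\\&=(A-\alpha_k)(s-a)+b_\ell+2(m-1)\sigma.\end{aligned}\tag{5}$$
Since $2(m-1)\ge m$, adding (4) and (5) gives $\kappa X+I\ge A(u-a)$. ∎

**Theorem 1.** For reentrant callbacks of length at most $Q$ on $m\ge2$ threads, the priority-driven executor with the **grace rule** has lag bound
$$B_{\rm g}=mc_m(Q+4\sigma)+(m+\kappa)\sigma.$$
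On dedicated cores, $B_{\rm g}=mc_mQ$, so (1) holds with $c=c_m<e-1$.

*Proof.* Suppose that $J$ waits throughout $[r_J,t)$. Lemma 1 gives $I_J(t)\ge A(t-r_J)-b_m-m\sigma$. So the lag is at most $b_m+m\sigma$ up to the beginning of the first spell. By Lemma 2 and induction, the same bound holds during every later wait and at the beginning of every later spell.

During a spell that begins at time $a$ on thread $k$,
$$\Lambda_J(t)-\Lambda_J(a)\le A(t-a)-\kappa\big(\alpha_k(t-a)-\sigma\big)\le\kappa\sigma.$$
The lag is therefore always at most $b_m+(m+\kappa)\sigma$. ∎

If all threads have bandwidth $\alpha$, Theorem 1 gives
$$\alpha R\le E+I/m+1.72\,Q+9\sigma.$$
The additive term is the same however often the instance changes threads. The proof uses only a fixed total order on instances, so it also covers earliest-deadline-first priorities.

### C. Response Time of Chains

Let chain $\Gamma_C$ have total WCET $E_C$, and let its last callback have WCET $E_{\rm last}$.

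**Theorem 2.** In the setting of Theorem 1, let $J$ be an instance of $\Gamma_C$. Let $W(\Delta)$ bound the work done on instances above $J$ in $[r_J,r_J+\Delta)$. If an integer $\Delta$ satisfies
$$\kappa(E_C-E_{\rm last})+W(\Delta)+B_{\rm g}<A\Delta,$$
then the response time of $J$ is at most $\Delta+\lceil(E_{\rm last}-1+\sigma)/\alpha_{\min}\rceil$.

*Proof.* Suppose that $J$ is unfinished at $r_J+\Delta$. Theorem 1 gives $X_J(r_J+\Delta)>E_C-E_{\rm last}$, so the last callback has started. At most $E_{\rm last}-1$ units remain, and its thread supplies them within the stated time. ∎

Provided the interfering instances meet their deadlines, $W$ can be the sum of the workload functions in [1]. For constrained deadlines, use Lemma 5 there. For arbitrary deadlines, use Lemma 6 and include the earlier instances of $\Gamma_C$ itself.

## VI. Lower Bounds

In this section, cores are dedicated, $Q\ge3$, and the executor is deterministic and online. Since lags are integers, we may take a lag bound $B$ to be a nonnegative integer.

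### A. The Adversary

The chain set has $N$ chains, each with $L$ callbacks of WCET $Q$. The adversary releases each chain at most once, in increasing order of priority. Thus every new instance is above all earlier ones.

The adversary chooses releases, callback lengths and early endings while watching the executor. Because the executor is deterministic and online, these choices define a fixed input that reproduces the run. Both strategies below have length bounded in terms of $m$, $Q$ and $B$, so $N$ and $L$ can be fixed in advance.

For an integer $d\ge0$, put $S_0=0$ and, for $1\le i\le m$,
$$n_i=\max\Big\{0,\Big\lceil\frac{S_{i-1}-d}{m-1}\Big\rceil-1\Big\},\qquad S_i=S_{i-1}+n_i+Q.$$
The *$d$-script* for instances $Y_1\prec\dots\prec Y_m$ makes each $Y_i$ execute $n_i$ unit callbacks, then one *long* callback of length $Q$, and then end. By construction,
$$n_i>0\quad\Longrightarrow\quad S_{i-1}-(m-1)n_i>d.\tag{6}$$

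The script poses a dilemma. Suppose all $m$ instances start it in slot $t$.

- If $Y_1,\dots,Y_{i-1}$ complete it before $Y_i$ starts its long callback, then the lag of $Y_i$ has grown by more than $d$, by (2) and (6).
- If all of them complete it, then any higher-priority instance that has waited since time $t+1$ has lag at least $F(d):=S_m-m$, by (2).

Define
$$c'_m=\frac1m\sum_{i=0}^{m-1}\min\{2,\rho^i\}.$$
Since $\rho^i\ge1+i/(m-1)$, we have $c'_m\ge3/2$. Also $c'_m\to\int_0^1\min\{2,e^y\}\,dy=3-2\ln2$.

**Lemma 3.** Let $q=Q-2$. Then $F(0)\ge mc_mq$, and $d+F(d)\ge mc'_mq$ for every integer $d\ge0$.

*Proof.* Put $K_i=S_i-i$, so that $K_m=F(d)$. The definition of $n_i$ gives
$$K_i\ge K_{i-1}+\frac{\max\{0,K_{i-1}-d\}}{m-1}+q.$$
Hence $K_i\ge iq$ and $K_i-d\ge\rho(K_{i-1}-d)+q$.

For $d=0$, iteration gives $K_m\ge mc_mq\ge mc'_mq$. For $d\ge mq$, we have $d+K_m\ge2mq\ge mc'_mq$.

Otherwise write $d=(k-\theta)q$, with an integer $1\le k\le m$ and $0\le\theta<1$. Then $K_k-d\ge\theta q$. Iterating from $k$ to $m$ and adding $2d$ gives
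$$\frac{d+K_m}q\ge\sum_{i=0}^{m-k-1}\rho^i+\big(\theta\rho^{m-k}+2(1-\theta)\big)+2(k-1).$$
The three parts are at least the terms of $mc'_m$ with $i<m-k$, $i=m-k$ and $i>m-k$, respectively. ∎

### B. Priority-driven Executors

An executor can escape the dilemma by yielding an instance whose lag is still small. The adversary therefore collects such instances, and plays the script again once it has $m$ of them.

**Theorem 3.** On $m\ge2$ dedicated cores with $Q\ge3$, every lag bound of a deterministic online **priority-driven** executor (Def. 1), whatever its yield rule, satisfies
$$B\ge mc_m(Q-2).$$

*Proof.* By Lemma 3, it suffices to derive a contradiction from $B<F(0)$. Call a time *clean* if no thread carries an unfinished instance over from the preceding slot. Time 0 is clean. We prove the following by induction on $x$. The case $x=B+1$ is the contradiction.

> From any clean time, the adversary can reach a clean time at which exactly one new instance is pending, and that instance has lag at least $x$. None of the previously pending instances runs in between.

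For $x=0$, the adversary releases one instance and lets no time pass.

Assume the claim for $x$, and apply it $m$ times. We reach a clean time $t$ at which the new pending instances are $Y_1\prec\dots\prec Y_m$. Each has lag at least $x$, because waiting does not reduce lag. They are the $m$ highest pending instances, so all of them run in slot $t$.

The adversary gives them the $0$-script and releases a flood of $mS_m$ instances at time $t+1$. Some flood member waits throughout $[t+1,t+S_m)$, so no thread takes an instance below the flood in that interval. Consequently, each $Y_i$ does one of two things. It completes its script without interruption by time $t+S_m$, or it is yielded before its long callback and waits at least until $t+S_m$.

If all of them complete, the waiting flood member has lag at least $F(0)>B$, which is impossible. Let $i$ be the least index for which $Y_i$ is yielded. Then $n_i>0$, and $Y_1,\dots,Y_{i-1}$ complete their scripts. By (2) and (6),
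$$\Lambda_{Y_i}(t+S_m)\ge x+S_{i-1}-(m-1)n_i\ge x+1.$$

Time $t+S_m$ is clean. It remains to remove the pending instances above $Y_i$. The adversary releases fewer than $m$ further instances to make their number a multiple of $m$, and ends each of them after one more unit. They run $m$ per slot, so neither $Y_i$ nor anything below it runs. When they have finished, the time is clean and $Y_i$ is the only new pending instance. This proves the claim for $x+1$. ∎

By Theorems 1 and 3, the best lag bound in this class lies between $mc_m(Q-2)$ and $mc_mQ$.

### C. Arbitrary Executors

We now let the executor idle its threads and start ready callbacks in any order. This includes link-based scheduling. Such an executor could run the collected instances early and reduce their lag, so the adversary works with whole floods instead.

**Theorem 4.** On $m\ge2$ dedicated cores with $Q\ge3$, every lag bound of an **arbitrary** deterministic online executor satisfies
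$$B\ge mc'_m(Q-2).$$

*Proof.* Suppose that $B<mc'_m(Q-2)$, and put $n=m(B+1)+1$. Say that a time has *level $x$* if there is a set $G$ of at least $n$ pending instances that have never run, have lag at least $x$, and are above all other pending instances. Releasing $n$ instances gives level 0. We show that level $x\le B$ leads to level $x+1$. Level $B+1$ is a contradiction.

Unless it is given a script, any instance that the executor starts ends after one unit. The adversary waits for a slot in which all $m$ threads start members of $G$. In any other slot, some thread idles or works below $G$, so every unstarted member gains at least one unit of lag by (2). After $B+1$ such slots, some member would still be unstarted and would have lag above $B$.

Hence, within $B+1$ slots, there is a slot $t$ in which the threads start members $Y_1\prec\dots\prec Y_m$ of $G$. The adversary gives them the $d$-script with $d=B-x$. At time $t+1$, it releases $n+m^2Q$ new instances.

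We claim that $Y_i$ finishes by time $t+iQ$. This is clear if $n_i=0$, and in particular for $i=1$. Let $n_i>0$, and assume that $Y_1,\dots,Y_{i-1}$ have finished by time $t'=t+(i-1)Q$. If $Y_i$ had not started its long callback before $t'$, then (2) and (6) would give $\Lambda_{Y_i}(t')>x+d=B$. So it has started that callback, and it finishes by $t'+Q$.

At time $t+mQ$, at least $n$ of the new instances have never run, and the other new instances have finished. Each unstarted one has lag at least $F(d)$. By Lemma 3, $F(d)>B-d=x$. This time therefore has level $x+1$. ∎

In particular, for $Q\ge5$, no deterministic online executor has the lag bound $m(Q-1)$ that corresponds to the accounting in [1].

Little changes if the bound is required only at completion, as in (1). At any time, the adversary can end an unfinished instance with its next unit, which reduces its lag by at most $m-1$. The bounds in Theorems 3 and 4 then decrease by at most $m-1$, and the constants $c_m$ and $c'_m$ are unaffected.

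## VII. Evaluation

Our comparison is analytical; we have not implemented the rule. The table gives the constant $c$ in (1) on dedicated cores as $Q\to\infty$, rounded to three decimals.

| Threads $m$ | 2 | 3 | 4 | 8 | 16 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Eager rule (Example 1) | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ |
| Lazy rule, at least (Example 2) | 1.5 | 2 | 2.5 | 4.5 | 8.5 | ∞ |
| **Grace rule (Theorems 1 and 3)** | **1.5** | **1.583** | **1.620** | **1.671** | **1.695** | **1.718** |
| Any deterministic online executor, at least (Theorem 4) | 1.5 | 1.5 | 1.528 | 1.575 | 1.594 | 1.614 |

These results concern the guarantee (1) over all chain sets. They do not say that the grace rule is better on every chain set. In the numerical case of Example 1, it finishes $\Gamma_C$ at time 100 instead of 9901, but it delays the first higher-priority instance by 99 slots.

The proof also uses the full higher-priority workload, as [1] does. Refinements that discard work running in parallel with the analyzed instance cannot simply be added to Theorem 2, because that work is what pays for a yield.

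## VIII. Conclusion

A chain of reentrant callbacks can be charged for blocking and supply gaps through a single additive term, provided each thread waits for a rank-dependent grace period before yielding. On dedicated cores, the price is $c_m<e-1$ callback lengths. This constant is optimal among deterministic online work-conserving priority-driven executors.

Three questions remain open. For arbitrary deterministic online executors and $m\ge3$, we only place the best constant between $c'_m$ and $c_m$. For unequal bandwidths, we charge a chain's own work at the rate of the slowest thread, and we do not know whether the average rate is attainable. Finally, mutually-exclusive callback groups are outside our model.
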